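\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Buying Rights With Instalments: Frustration Below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a repeated market with buying rights, buyers who cannot afford their ration sell their rights and spend the proceeds later. When a right costs as much as the good, this is known to halve \emph{frustration}, the fraction of the ration that a buyer fails to obtain. We ask whether a regulator can do better by making rights more expensive. We consider myopic buyers of a divisible good, with constant supply, rations and incomes. The regulator fixes the ratio of the two prices and the fractions in which proceeds are paid out over the next $k$ rounds. Let $\alpha_k$ be the infimum of the ratios of long-run frustration to free-market frustration that such rules can guarantee to every buyer, uniformly over all markets and bounded inherited payments. We prove
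\[
\tfrac12\Big(1-\cos\frac{\pi}{k+1}\Big)\le\alpha_k\le\min\Big\{\frac1{2k},\,1-\cos\frac{\pi}{k+2}\Big\},
\]
and that $\alpha_1=1/2$, $\alpha_2=1/4$, $\alpha_3=1/6$. Thus no price ratio improves on one half if proceeds are paid in full in the next round. With $k$ instalments the optimum has order $k^{-2}$, and an explicit schedule comes within a factor of two of it.
\end{abstract}

\noindent\textbf{Keywords:} buying rights, repeated market, rationing, frustration, delayed payments

\section{Introduction}

During a long shortage, an authority may know how a resource ought to be divided and still be unable to deliver it. Buying rights are an indirect remedy. The authority issues rights according to the desired division, each unit of the resource must be bought together with one right, and rights can be traded. Wealthy buyers who exceed their ration therefore pay those who fall short of theirs. This system was proposed in \cite{JLS}. Loebl, Jedli\v{c}kov\'a and \v{C}ern\'y \cite{LJC} analyze it for myopic traders, and Sychrovsk\'y, \v{C}ern\'y and Loebl \cite{SCL} for strategic ones.

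The guarantees of all three papers contain the constant $1/2$. It arises because a right has the same price as a unit of the resource, so a buyer without money can give up half of her ration to pay for the other half. If a right cost $\lambda$ times as much, she would need to give up only the fraction $1/(1+\lambda)$; compare Remark~1 of \cite{LJC}. Market clearing does not force $\lambda=1$. In the auction of \cite{LJC}, the two prices end up equal because they start equal and are raised together. Why, then, should the authority not choose a large $\lambda$?

The obstacle lies in a rule of the \emph{Restricted Crisis} of \cite{LJC}: money earned by selling rights cannot be spent in the round in which it is earned. Suppose it is paid in the next round and the price is constant. A buyer with no other money, who misses the fraction $f^t$ of her ration in round $t$, then misses
\[
f^{t+1}=\max\{0,\,1-\lambda f^t\}
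\]
in the next one. For $\lambda>1$ the fixed point $1/(1+\lambda)$ is repelling. Starting with nothing, she alternates between $f=1$ and $f=0$, and her average is $1/2$ again. So the price of rights has to be chosen together with the timing of the payments. This paper studies how much can be gained from the two choices.

\subsection{Preliminaries}

We use the terminology of \cite{LJC}. A \emph{Crisis} is a sequence of \emph{Markets} with three commodities: \emph{Good}, \emph{Right} and \emph{Money}. Right is issued anew for each Market, and nobody may leave a Market with more Good than Right. The \emph{frustration} of a buyer is the fraction of her ration of Good that she does not obtain. All our Crises are restricted in the sense above.

We make the following assumptions throughout. Good and Right are divisible. Supply, rations and incomes are constant. Buyers are myopic price takers who are never satiated, so each buys as much Good as her current budget allows.

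The authority announces a \emph{settlement rule}. It consists of the price ratio $\lambda$ and a \emph{schedule} $w_1,\dots,w_k$, where $w_j$ is the fraction of the proceeds of a sale of Right that is paid $j$ Markets after the sale. The rule treats all sales alike and needs no information about incomes. It \emph{guarantees the factor} $\alpha$ if the average frustration of each buyer over $T$ Markets is at most $\alpha$ times her free-market frustration, plus an error that tends to zero uniformly over all Crises. A Crisis may begin with a bounded amount of unpaid instalments. Section~\ref{sec.model} gives the formal definitions.

\subsection{Main Contributions}

In Section~\ref{sec.upper} we give two explicit schedules with $k$ instalments. The first works for every $\lambda$ with $1/(1+\lambda)>1-\cos\frac{\pi}{k+2}$, and the second for every $\lambda$ with $1/(1+\lambda)>1/(2k)$. Under either, the frustration of every buyer converges to $1/(1+\lambda)$ times its free-market value, and the price of Good converges to its free-market value ({\bf Theorem~\ref{thm.upper}}). The total squared error is bounded independently of the number of buyers, their rations and their incomes. For example, ten instalments bring the factor from $0.5$ to below $0.035$.

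In Section~\ref{sec.lower} we bound the factor that any settlement rule can guarantee ({\bf Theorem~\ref{thm.lower}}). With $k$ instalments it is at least $\sin^2\frac{\pi}{2k+2}$. A rule whose $\lambda$ aims below this value guarantees no factor at all, because it admits price cycles that frustrate buyers whom the free market would serve in full. A schedule with mean delay $D$ cannot beat $1/(1+e^2D^2)$, however many instalments it has. A schedule with non-increasing instalments cannot beat $1/(4k+1)$.

Together these results determine the best factor $\alpha_k$ within a factor of two for all $k$ ({\bf Theorem~\ref{thm.main}}). They also give $\alpha_k=1/(2k)$ for $k\le3$, while $\alpha_k<1/(2k)$ for all $k\ge5$. We do not determine the exact value for $k\ge4$.

\section{Related Work}

The closest works are \cite{LJC} and \cite{SCL}. The first bounds potential frustration by $1/2$ in a single Market, and frustration by $1/2$ in what it calls a measurable Restricted Crisis. There, items are indivisible, and a rise in the willingness to spend persists in all later Markets. We follow the accounting of \cite{SCL}, where Good is divisible and each unit of proceeds is spent once. For $k=\lambda=1$ our dynamics are those of the Greedy strategies of \cite{SCL}. That paper shows that these strategies form an equilibrium and asymptotically halve the frustration averaged over buyers and time. Its Equation~(6) is the clearing condition for a general price ratio, which it then specializes to equal prices. We are not aware of an earlier factor below $1/2$ for this repeated market. Unlike \cite{SCL}, we make no claim about strategic behavior.

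It is an old observation that distributed lags can calm an oscillating market \cite{Ner}. In delayed feedback control, Dmitrishin and Khamitova \cite{DK} found the longest interval of gains over which $k$ lags keep a linear recurrence stable; see also \cite{DHKKS}. The trigonometric constant in our lower bound is theirs, and our part is to show that their extremal problem constrains frustration. A linear analysis does not settle our question, because buyers switch between selling and buying Right. For $k=3$ it gives $\sin^2(\pi/8)\approx0.146$, while the true value is $1/6$.

Our convergence proof uses the multiplier method of Zames and Falb \cite{ZF} and of Willems and Brockett \cite{WB}. We adapt it to arbitrarily many buyers coupled by a clearing price, and give the argument in full. The first schedule is built from the extremal sequence in Fej\'er's inequality for non-negative trigonometric polynomials \cite{Fej}, which also underlies \cite{DK}. The second uses palindromic weights, a device known from threshold automata with memory \cite{CMGS}.

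\section{Market Model}
\label{sec.model}

We write $x^+=\max\{0,x\}$.

\begin{definition}[Settlement rule]
A \emph{settlement rule with $k$ instalments} is a pair $(\lambda,w)$, where $\lambda>0$ and the \emph{schedule} $w=(w_1,\dots,w_k)$ is non-negative with sum $1$. We put
\[
L=1+\lambda,\qquad a_0=1,\qquad a_j=\lambda w_j\quad(1\le j\le k),\qquad P(z)=\sum_{j=0}^k a_jz^j .
\]
\end{definition}

Note that $P(0)=1$ and $P(1)=L$.

\begin{definition}[Crisis]
\label{def.crisis}
A \emph{Crisis} has a finite set $B$ of buyers and Markets $t=1,2,\dots$, in each of which one unit of Good is for sale. In every Market, buyer $b$ receives $R_b>0$ units of Right and an income $m_b\ge0$, where $\sum_bR_b=\sum_bm_b=1$. Her proceeds from selling Right in Market $t$ are denoted by $E_b^t$. The \emph{inherited} proceeds $E_b^t\in[0,\lambda R_b]$, for $-k<t\le0$, are part of the data.
\end{definition}

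The normalizations only fix the units. Put $\mu_b=m_b/R_b$. In the free market the price of Good is $1$ and $b$ obtains $m_b$ units, so her \emph{free-market frustration} is
\[
\hat f_b=(1-\mu_b)^+ .
\]
The bound $\lambda R_b$ on inherited proceeds is the value of her whole ration of Right when Good costs $1$.

{\bf Trading.} The budget of $b$ in Market $t$ is $M_b^t=m_b+\sum_{j=1}^kw_jE_b^{t-j}$. Good costs $p^t>0$ and Right costs $\lambda p^t$. The buyer pays $p^t$ per unit of Good up to her ration, and $Lp^t$ per unit beyond it. She therefore buys
\[
x_b^t=\begin{cases}
M_b^t/p^t & \text{if } M_b^t\le p^tR_b,\\
R_b+(M_b^t-p^tR_b)/(Lp^t) & \text{otherwise.}
\end{cases}
\]
Her \emph{frustration} is $f_b^t=(1-x_b^t/R_b)^+$. She sells her unused Right for $E_b^t=\lambda p^tR_bf_b^t$. The price is determined by $\sum_bx_b^t=1$, which clears both Good and Right.

{\bf The equations of a Crisis.} It is convenient to measure Money per unit of Right. Let $\beta_b^t=M_b^t/R_b$, and define the \emph{shortfall} and the \emph{surplus} of $b$ by
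\[
s_b^t=(p^t-\beta_b^t)^+=p^tf_b^t,\qquad y_b^t=(\beta_b^t-p^t)^+ .
\]
Then $E_b^t=\lambda R_bs_b^t$, and we use this to define $s_b^t\in[0,1]$ also for $-k<t\le0$. Since $x_b^t-R_b=R_b(y_b^t-Ls_b^t)/(Lp^t)$, the clearing price is a root $p$ of
\begin{equation}
\label{eq.root}
\sum_bR_b\big[(\beta_b^t-p)^+-L(p-\beta_b^t)^+\big]=0 .
\end{equation}
The left side is positive at $p=0$ and has slope at most $-1$ everywhere. So the root is unique and positive. It depends continuously on the $R_b$ and $\beta_b^t$, also when some $R_b$ tends to zero.

For a polynomial $F=\sum_jF_jz^j$ and a sequence $u$, write $(Fu)^t=\sum_jF_ju^{t-j}$. Write $\bar s^t=\sum_bR_bs_b^t$, and similarly $\bar y^t$. For $t\ge1$ we have
\begin{gather}
y_b^t=(Ps_b)^t+\mu_b-p^t,\qquad s_b^t\ge0,\quad y_b^t\ge0,\quad s_b^ty_b^t=0,\label{eq.buyer}\\
p^t=1+(P\bar s)^t-L\bar s^t=1+\sum_{j=1}^ka_j(\bar s^{t-j}-\bar s^t).\label{eq.price}
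\end{gather}
Indeed, \eqref{eq.buyer} restates the definitions of $s$ and $y$. Averaging it with the weights $R_b$ shows that \eqref{eq.price} is equivalent to $\bar y^t=L\bar s^t$, which is \eqref{eq.root}. Thus \eqref{eq.buyer} and \eqref{eq.price} characterize the course of the Crisis.

\begin{definition}[Guarantee]
\label{def.guarantee}
A settlement rule \emph{guarantees the factor} $\alpha<\infty$ if there is a sequence $\varepsilon_T\to0$ such that
\[
\frac1T\sum_{t=1}^Tf_b^t\le\alpha\hat f_b+\varepsilon_T
\]
for every Crisis, every buyer $b$ and every $T$. We let $\alpha_k$ be the infimum of the factors guaranteed by rules with $k$ instalments.
\end{definition}

Both of the following sections need a bound on prices.

\begin{lemma}
\label{l.bounded}
Let $K=k(L+1)$. In every Crisis, $s_b^t\le p^t\le K$ for all $b$ and all $t\ge1$.
\end{lemma}

\begin{proof}
The first inequality holds because $f_b^t\le1$. Let
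\[
Z^t=\sum_{i=0}^{k-1}\bar s^{t-i}\sum_{j>i}a_j
\]
be the Money still owed to buyers after Market $t$. By \eqref{eq.price}, $Z^t-Z^{t-1}=1-p^t$. Also by \eqref{eq.price}, the total budget in Market $t$ is $p^t+\lambda\bar s^t\le Lp^t$. All of $Z^t$ is paid out within the next $k$ Markets, so $Z^t\le L(p^{t+1}+\dots+p^{t+k})$. Hence
\[
Z^{t+k}\le(1-1/L)Z^t+k .
\]
Since $Z^0\le kL$, we get $Z^{nk}\le kL$ for all $n$. As $Z$ grows by at most $1$ per Market, $Z^t\le kL+k-1$ for all $t$. Finally $p^t\le1+Z^{t-1}\le K$.
\end{proof}

\section{Two Schedules for Paying the Proceeds}
\label{sec.upper}

{\bf The Fej\'er schedule.} Let $\gamma=\pi/(k+2)$. Put $v_i=\sin i\gamma$ for $1\le i\le k+1$, and $v_i=0$ for all other integers $i$. Let $r_j=\sum_iv_iv_{i+j}$, and define
\[
w_j=\frac{r_j-r_{j+1}}{r_1}\quad(1\le j\le k),\qquad \lambda_*=\frac{\cos\gamma}{1-\cos\gamma}.
\]
The $w_j$ sum to $1$ because $r_{k+1}=0$. They are also non-negative. Indeed, $v$ is symmetric and unimodal, so it is a non-negative combination of indicators of intervals with a common center. The overlap of two such intervals cannot grow as one of them is shifted away, and so $r_0\ge r_1\ge r_2\ge\cdots$.

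\medskip\noindent
{\bf The flat schedule.} Here the last instalment is half as large as the others:
\[
w=\frac{1}{2k-1}(2,\dots,2,1),\qquad\lambda_*=2k-1 .
\]

\subsection{Analysis of the Schedules}

\begin{theorem}
\label{thm.upper}
Let $w$ be the Fej\'er schedule or the flat schedule, and let $0<\lambda<\lambda_*$ for the corresponding $\lambda_*$. There is a constant $C$, depending only on the rule, such that in every Crisis (Definition~\ref{def.crisis}) and for every buyer $b$,
\begin{equation}
\label{eq.goal}
\sum_{t\ge1}(p^t-1)^2\le C
\qquad\text{and}\qquad
\sum_{t\ge1}\Big(f_b^t-\frac{\hat f_b}{1+\lambda}\Big)^2\le C .
\end{equation}
In particular, the rule guarantees the factor $1/(1+\lambda)$, with $\varepsilon_T=\sqrt{C/T}$.
\end{theorem}

\begin{proof}
The last sentence follows from \eqref{eq.goal} by the Cauchy--Schwarz inequality. We first derive \eqref{eq.goal} from an inequality for $P$ on the unit circle, and then verify that inequality for each schedule. We use repeatedly that $\re(1-z^j)=|1-z^j|^2/2$ when $|z|=1$.

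\begin{lemma}
\label{l.criterion}
Let $N(z)=\sum_{j\in J}h_j(1-z^j)$, where $J$ is a finite set of integers containing $1$ and all $h_j>0$. Suppose a settlement rule satisfies
\[
\re\big(N(z)P(z)\big)\ge\delta|1-z|^2\qquad\text{for }|z|=1,
\]
with some $\delta>0$. Then \eqref{eq.goal} holds.
\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ depend only on the rule, $N$ and $\delta$. They do not depend on the Crisis, the buyer or $T$. Put $s_b^t=0$ for $t\le-k$. For a real sequence $u$, let
\[
(\cN u)^t=\sum_{j\in J}h_j(u^t-u^{t+j}),\qquad V_T(u)=\sum_{t=1}^T(u^t-u^{t-1})^2 .
\]
A buyer with a surplus has no shortfall, so \eqref{eq.buyer} gives
\begin{equation}
\label{eq.sign}
y_b^t(\cN s_b)^t=-y_b^t\sum_{j\in J}h_js_b^{t+j}\le0\qquad(t\ge1).
\end{equation}

\emph{Step 1: bounded sequences.} Suppose $|u^t|\le K$ for all $t$. By telescoping, for each fixed integer $j$,
\begin{equation}
\label{eq.tele}
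\sum_{t=1}^T(\cN u)^t=O(1),\qquad\sum_{t=1}^T(u^t-u^{t+j})^2=O\big(V_T(u)+1\big).
\end{equation}
Let $F$ be the polynomial $P$ or the constant $L$. Then $\re(NF)\ge\delta_F|1-z|^2$ on the circle, with $\delta_P=\delta$ and $\delta_L=Lh_1/2$. Let $u_*$ agree with $u$ for $1\le t\le T$ and vanish elsewhere, and put $U(z)=\sum_tu_*^tz^t$. Parseval's identity, with integrals taken over the unit circle in normalized measure, gives
\[
\sum_{t\in\mathbb Z}(Fu_*)^t(\cN u_*)^t=\int\re(NF)\,|U|^2\ge\delta_F\int|1-z|^2|U|^2=\delta_F\sum_{t\in\mathbb Z}(u_*^t-u_*^{t-1})^2 .
\]
The two outer sums differ from the corresponding sums for $u$ over $1\le t\le T$ only in $O(1)$ terms, each of size $O(1)$. Therefore
\begin{equation}
\label{eq.parseval}
\sum_{t=1}^T(Fu)^t(\cN u)^t\ge\delta_FV_T(u)-O(1).
\end{equation}

\emph{Step 2: the price.} Let $d_b=s_b-\bar s$. By Lemma~\ref{l.bounded}, Step~1 applies to $s_b$, $\bar s$ and $d_b$. Substituting \eqref{eq.price} into \eqref{eq.buyer} gives
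\[
y_b^t=(Pd_b)^t+L\bar s^t+\mu_b-1 .
\]
Multiply this by $R_b(\cN s_b)^t=R_b(\cN d_b)^t+R_b(\cN\bar s)^t$, and sum over $b$ and $t$. The mixed terms in $d_b$ and $\bar s$ vanish because $\sum_bR_bd_b=0$. By \eqref{eq.sign},
\[
0\ge\sum_bR_b\sum_{t=1}^T(Pd_b)^t(\cN d_b)^t+\sum_{t=1}^TL\bar s^t(\cN\bar s)^t+\sum_b(m_b-R_b)\sum_{t=1}^T(\cN s_b)^t .
\]
By \eqref{eq.parseval}, the first term is at least $-O(1)$ and the second is at least $\delta_LV_T(\bar s)-O(1)$. The third is $O(1)$ by \eqref{eq.tele}, since $\sum_b|m_b-R_b|\le2$. Hence $V_T(\bar s)=O(1)$. Now \eqref{eq.price} and \eqref{eq.tele} give $\sum_{t\ge1}(p^t-1)^2=O(1)$.

\emph{Step 3: a single buyer.} If $\mu_b\ge K$, then $f_b^t=\hat f_b=0$ for all $t\ge1$ by Lemma~\ref{l.bounded}. So assume $\mu_b<K$. Write $y_b^t=(Ps_b)^t+(\mu_b-1)-(p^t-1)$, multiply by $(\cN s_b)^t$ and sum over $t$. From \eqref{eq.sign}--\eqref{eq.parseval} we get
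\[
\delta V_T(s_b)\le O(1)+\sum_{t=1}^T(p^t-1)(\cN s_b)^t\le O\Big(\sqrt{V_T(s_b)+1}\Big),
\]
where the last step uses Step~2 and Cauchy--Schwarz. Hence $V_T(s_b)=O(1)$. It follows that
\[
\xi^t=p^t-1+\sum_{j=1}^ka_j(s_b^t-s_b^{t-j})
\]
satisfies $\sum_{t\ge1}(\xi^t)^2=O(1)$.

Equation \eqref{eq.buyer} can be written as $Ls_b^t-y_b^t=1-\mu_b+\xi^t$. Since $s_b^t$ and $y_b^t$ are non-negative with product zero, $Ls_b^t=(1-\mu_b+\xi^t)^+$. Thus $|s_b^t-\hat f_b/L|\le|\xi^t|/L$. Finally, $|f_b^t-s_b^t|=f_b^t|1-p^t|\le|1-p^t|$. This proves \eqref{eq.goal}.
\end{proof}

For both schedules, put $\eta=1-\lambda/\lambda_*\in(0,1)$, and let $P_*$ be the polynomial of the rule $(\lambda_*,w)$. Then $P=\eta+(1-\eta)P_*$.

\begin{lemma}
\label{l.fejer}
The Fej\'er schedule satisfies the hypothesis of Lemma~\ref{l.criterion} with $N=1-z$ and $\delta=\eta/2$.
\end{lemma}

\begin{proof}
For $1\le i\le k+1$ we have $v_{i-1}+v_{i+1}=2v_i\cos\gamma$. Multiplying by $v_i$ and summing gives $r_1=r_0\cos\gamma$. Hence $\lambda_*=r_1/(r_0-r_1)$, and
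\[
(r_0-r_1)P_*(z)=\sum_{j=0}^k(r_j-r_{j+1})z^j .
\]
For $z=e^{i\varphi}$ it follows that
\begin{align*}
2(r_0-r_1)\re\big((1-z)P_*\big)&=2(r_0-r_1)+2\sum_{j=1}^{k+1}(2r_j-r_{j-1}-r_{j+1})\cos j\varphi\\
&=(2-z-z^{-1})\sum_{j\in\mathbb Z}r_{|j|}z^j=|1-z|^2\Big|\sum_jv_jz^j\Big|^2\ge0 .
\end{align*}
Therefore $\re((1-z)P)\ge\eta\re(1-z)=\eta|1-z|^2/2$.
\end{proof}

\begin{lemma}
\label{l.flat}
The flat schedule satisfies the hypothesis of Lemma~\ref{l.criterion} with $N=(1-z)+2\eta^{-2}(1-z^{-k})$ and $\delta=\eta/4$.
\end{lemma}

\begin{proof}
Here $P_*=(1+z)(1+z+\dots+z^{k-1})$. Let $|z|=1$, $X=|1-z|$ and $Y=|1-z^k|$. The coefficients of $P_*$ are palindromic, so $z^{-k}P_*(z)=\overline{P_*(z)}$. Hence $\re((1-z^{-k})P_*)=0$. Moreover,
\[
(1-z)P_*=2(1-z^k)-(1-z)(1-z^k),
\]
and this has real part at least $-XY$. Therefore
\[
\re(NP)\ge\eta\re N-XY=\frac{\eta X^2}{2}+\frac{Y^2}{\eta}-XY\ge\frac{\eta X^2}{4}.\qedhere
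\]
\end{proof}

Lemmas~\ref{l.criterion}, \ref{l.fejer} and \ref{l.flat} together prove Theorem~\ref{thm.upper}.
\end{proof}

\section{Limits on the Reduction of Frustration}
\label{sec.lower}

\subsection{Lower Bounds}

We now consider arbitrary settlement rules. We use the following result of Dmitrishin and Khamitova \cite[Theorem~1]{DK}.

\begin{quote}
(DK)\quad If $w_1,\dots,w_k$ are real with sum $1$, then there is a $z$ with $|z|=1$ at which $\sum_jw_jz^j$ is real and at most $-\tan^2\frac{\pi}{2k+2}$.
\end{quote}

\begin{theorem}
\label{thm.lower}
Let a settlement rule $(\lambda,w)$ with $k$ instalments guarantee a factor $\alpha$ in the sense of Definition~\ref{def.guarantee}. Then $\alpha\ge1/(1+\lambda)$, and the following statements hold.
\begin{enumerate}
\item We have $\lambda\le\cot^2\frac{\pi}{2k+2}$, and so $\alpha\ge\sin^2\frac{\pi}{2k+2}$.
\item If $D=\sum_jjw_j$ is the mean delay, then $\lambda\le e^2D^2$, and so $\alpha\ge1/(1+e^2D^2)$.
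\item If $w_1\ge\dots\ge w_k$, then $\lambda\le4k$, and so $\alpha\ge1/(4k+1)$.
\item If $k=3$, then $\alpha\ge1/6$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct two kinds of Crises. In the first, the price is constant and poor buyers take turns at being frustrated. In the second, the price oscillates.

\begin{lemma}
\label{l.rotation}
Let $n\ge1$. For each residue $i$ modulo $n$, let $c_i$ be the sum of the $a_j$ with $0\le j\le k$ and $j\equiv i\pmod n$. If $c_i\ge c_0$ for all $i$, then $\alpha\ge1/(nc_0)$.
\end{lemma}

\begin{proof}
Take buyers $b=1,\dots,n$ with $R_b=1/(2n)$ and $m_b=0$, and a buyer $0$ with $R_0=1/2$ and $m_0=1$. For all $t>-k$, put $s_0^t=0$, and for $b\ge1$ put
\[
s_b^t=\begin{cases}1/c_0&\text{if }t\equiv b\pmod n,\\0&\text{otherwise.}\end{cases}
\]
The inherited values are admissible because $c_0\ge a_0=1$.

Since $\bar s$ is constant, \eqref{eq.price} holds with $p^t=1$. Condition \eqref{eq.buyer} holds with $y_0^t=1$ and $y_b^t=c_{t-b}/c_0-1$, as the latter is non-negative and vanishes when $t\equiv b$. Buyer $1$ has $\hat f_1=1$ and long-run average frustration $1/(nc_0)$.
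\end{proof}

\begin{lemma}
\label{l.cycle}
The polynomial $P$ takes no negative real value on the unit circle.
\end{lemma}

\begin{proof}
Suppose $P(e^{i\varphi})=-\nu$ with $\nu>0$. Then also $P(e^{-i\varphi})=-\nu$, and $e^{i\varphi}\ne1$.

\emph{A price cycle.} Let $\rho=\nu/(\nu+L)$. Take two buyers with $(R_1,m_1)=(\rho,0)$ and $(R_2,m_2)=(1-\rho,1)$. Put
\[
s_1^t=\frac1L+\kappa\cos t\varphi,\qquad s_2^t=0,\qquad p^t=1-\kappa\nu\cos t\varphi ,
\]
where $\kappa>0$ is so small that $0<s_1^t<1$ for all $t$. Then $(Ps_1)^t=p^t$. So \eqref{eq.buyer} holds with $y_1^t=0$ and $y_2^t=1/(1-\rho)-p^t=\nu s_1^t>0$. Equation \eqref{eq.price} holds because
\[
1+\rho\big((Ps_1)^t-Ls_1^t\big)=1-\rho\kappa(\nu+L)\cos t\varphi=p^t .
\]
Thus the price in this Crisis oscillates forever.

\emph{A buyer who is harmed by the cycle.} For $0<\theta<1$, multiply the rations, incomes and inherited proceeds of both buyers by $1-\theta$. Add a third buyer with $R_3=m_3=\theta$ and no inherited proceeds. She has $\mu_3=1$ and $\hat f_3=0$. Let $p_\theta^t$ be the prices in the new Crisis. By induction on $t$ and the continuity of the root of \eqref{eq.root}, we have $p_\theta^t\to p^t$ for each fixed $t$ as $\theta\to0$.

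By \eqref{eq.buyer}, $(Ps_3)^t\ge(p_\theta^t-1)^+$. Together with Lemma~\ref{l.bounded} and the guarantee for the third buyer, this gives
\[
\sum_{t=1}^T(p_\theta^t-1)^+\le L\sum_{t=1}^Ts_3^t\le KL\sum_{t=1}^Tf_3^t\le KLT\varepsilon_T .
\]
Let $\theta\to0$ with $T$ fixed. Since $(-x)^+\ge(x^2-x)/2$ for $|x|\le1$, we obtain
\[
\varepsilon_T\ge\frac{\kappa\nu}{2KL}\cdot\frac1T\sum_{t=1}^T(\cos^2t\varphi-\cos t\varphi).
\]
As $e^{i\varphi}\ne1$, the last average has a limit of at least $1/2$. This contradicts $\varepsilon_T\to0$.
\end{proof}

\begin{lemma}
\label{l.disc}
In the open unit disc, $P$ takes no value in $(-\infty,0]$. Consequently
\begin{equation}
\label{eq.growth}
\lambda\sum_{j=1}^kw_jx^j\le\frac{4x}{(1-x)^2}\qquad(0<x<1).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{l.cycle}, for every $\nu>0$ the polynomial $P+\nu$ has no zero on the circle. By the argument principle, its number of zeros in the disc is the same for all $\nu>0$. For large $\nu$ this number is zero. So $P$ has no negative value in the disc. Being an open map, it has no zero there either.

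The principal square root of $P$ is thus analytic in the disc, has positive real part, and equals $1$ at $0$. Harnack's inequality gives $\sqrt{P(x)}\le(1+x)/(1-x)$, which is \eqref{eq.growth}.
\end{proof}

We can now prove the claims of the theorem. Lemma~\ref{l.rotation} with $n=1$ gives $\alpha\ge1/L$.

(1) At the point $z$ given by (DK), $P(z)$ is real and at most $1-\lambda\tan^2\frac{\pi}{2k+2}$. By Lemma~\ref{l.cycle}, it is non-negative.

(2) Jensen's inequality gives $\sum_jw_jx^j\ge x^D$. Taking $x=e^{-2/D}$ in \eqref{eq.growth}, we get $\lambda e^{-2}\le1/\sinh^2(1/D)\le D^2$.

(3) Divide \eqref{eq.growth} by $x$ and let $x\to0$. This gives $\lambda w_1\le4$, and $w_1\ge1/k$.

(4) If $\lambda\le5$, then $\alpha\ge1/L\ge1/6$. So let $a_1+a_2+a_3=\lambda>5$. By Lemma~\ref{l.disc} we can write $P(z)=\prod_{i=1}^3(1+\omega_iz)$ with all $|\omega_i|\le1$. The $\omega_i$ are either all real, or one is real and the other two are conjugate. In both cases
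\[
a_3\le1,\qquad 1-a_2+a_1a_3-a_3^2=\prod_{i<j}(1-\omega_i\omega_j)\ge0 .
\]
From $P(-1)\ge0$ we get $a_1+a_3\le1+a_2$, and hence $a_2>2\ge1+a_3$. It follows that
\[
a_1a_3\ge a_2-1+a_3^2>a_3+a_3^2 ,
\]
so $a_3>0$ and $a_1>1+a_3$. Lemma~\ref{l.rotation} now applies with $n=3$ and $(c_0,c_1,c_2)=(1+a_3,a_1,a_2)$. It gives $\alpha\ge1/(3+3a_3)\ge1/6$.
\end{proof}

\subsection{The Best Factor}

\begin{theorem}
\label{thm.main}
For every $k\ge1$, the number $\alpha_k$ of Definition~\ref{def.guarantee} satisfies
\[
\frac12\Big(1-\cos\frac{\pi}{k+1}\Big)\le\alpha_k\le\min\Big\{\frac1{2k},\,1-\cos\frac{\pi}{k+2}\Big\}.
\]
The upper bound is less than twice the lower bound, and $\alpha_k=\Theta(k^{-2})$. Moreover, $\alpha_1=1/2$, $\alpha_2=1/4$, $\alpha_3=1/6$, and $\alpha_k<1/(2k)$ for all $k\ge5$.
\end{theorem}

\begin{proof}
For the upper bounds, let $\lambda$ tend to $\lambda_*$ in Theorem~\ref{thm.upper}. The lower bound is Theorem~\ref{thm.lower}(1). Their ratio is below two because $\cos\frac{\pi}{k+2}>\cos\frac{\pi}{k+1}$. The bounds coincide for $k=1,2$, and Theorem~\ref{thm.lower}(4) settles $k=3$. For $k=5$ we have $1-\cos(\pi/7)<0.0991<1/10$. For $k\ge6$ we have $\pi^2k<(k+2)^2$, and so
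\[
1-\cos\frac{\pi}{k+2}\le\frac{\pi^2}{2(k+2)^2}<\frac1{2k}.\qedhere
\]
\end{proof}

\begin{remark}[The role of uniformity]
The lower bounds use the uniformity of $\varepsilon_T$ only in the second half of the proof of Lemma~\ref{l.cycle}. Suppose we let $\varepsilon_T$ depend on the Crisis, but require the price to converge in every Crisis. Then the first half of that proof already gives the lemma, and all three theorems remain valid. For $k=1$ neither requirement is needed: Lemma~\ref{l.rotation} gives $\alpha\ge1/2$, with $n=1$ if $\lambda\le1$ and with $n=2$ if $\lambda\ge1$.
\end{remark}

\section{Conclusion}

For myopic buyers in a stationary Restricted Crisis, the factor $1/2$ is the cost of paying the proceeds from Right in one sum in the next Market. No price ratio removes it. A higher price of Right combined with $k$ instalments lowers the factor to order $k^{-2}$, and no settlement rule guarantees a better order. Under our schedules the price of Good tends to its free-market value, so the long-run revenue of the sellers is unchanged.

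Several questions remain. Our bounds place the limit points of $k^2\alpha_k$ between $\pi^2/4$ and $\pi^2/2$, and the first unknown value is $\alpha_4$. The lower bounds use inherited proceeds, and we have not proved them for Crises that start with nothing owed. They also do not cover payments that depend nonlinearly on a buyer's past sales. Finally, it is open whether the equilibrium result of \cite{SCL} for strategic traders extends to these schedules.

\end{document}
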